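\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A universal equality test of covariance matrices and its optimal
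sample size in high-dimension, low-sample-size context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For high-dimension, low-sample-size (HDLSS) data, the usual equality tests of
two covariance matrices respond to some differences and miss others.
In this paper, we ask how many observations a single test needs in order to
detect everything that any coordinate-free test detects with $n$ observations,
even a test designed for the true pair of matrices.
For Gaussian populations in dimension $d$, we prove that the answer has the
exact order $n\min(n,d)^{1/2}$.
Thus it is $n^{3/2}$ in the HDLSS context, however large $d$ is.
No condition is imposed on the eigenvalues or eigenvectors, and $n$ may be fixed.
We construct a test of exact size that attains this order by extending the
noise-reduction methodology to the resolvent of a covariance matrix.
The main step is a dimension-free bound on the power of all coordinate-free tests.
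\end{abstract}
\end{frontmatter}

\section{Introduction}
Many data sets record far more variables than subjects.
The Gram matrix of such HDLSS data has a rigid geometry as the dimension grows,
as shown by Hall et al.\ (2005).
Yata and Aoshima (2010, 2012) developed the {\it cross-data-matrix (CDM)} and
{\it noise-reduction (NR) methodologies} for principal component (PC) analysis
of these data.
Ishii et al.\ (2016) used the NR methodology to test the equality of two
covariance matrices with fixed sample sizes.
Their statistic $F_3$ compares the first eigenvalues, the first PC directions
and the sums of the remaining eigenvalues, assuming that one eigenvalue dominates.
Other tests for spiked models were given by Ishii et al.\ (2019) and Xu et al.\ (2026).
For growing sample sizes, Srivastava and Yanagihara (2010), Li and Chen (2012)
and Zhang et al.\ (2022) used traces, and Ding et al.\ (2023) used selected
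sample eigenvalues.

Each of these tests looks at particular features of the matrices, and the user
does not know in advance which features differ.
Optimality is usually studied for a chosen class of alternatives.
For one sample, see Cai and Ma (2013), Onatski et al.\ (2013) and
Hansen et al.\ (2026).
Here we ask for one test that competes, at every pair of covariance matrices,
with the best test for that pair.
This competitive criterion is due to Acharya et al.\ (2011, 2012), who studied
discrete distributions and tests invariant under relabeling.
They obtained an upper bound of order $n^{3/2}$, up to logarithms, and a lower
bound of order $n^{7/6}$.
We know of no published counterpart for covariance matrices.
There the eigenvectors are unknown, they cannot in general be estimated
consistently, and the invariant data have about $n^2$ coordinates.

Suppose we have independent samples from $N_d(\mu_i,\Sigma_i)$, $i=1,2$, where
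$\Sigma_i\ge O$ are arbitrary. We test
\begin{equation}
H_0:\Sigma_1=\Sigma_2\quad\mbox{vs.}\quad H_a:\Sigma_1\ne\Sigma_2 .
\end{equation}
Helmert's transformation turns $n+1$ observations into a $d\times n$ matrix
$X_i$ with independent $N_d(0,\Sigma_i)$ columns.
We therefore take the means to be zero and call $n$ the sample size. Put
$$
N=2n,\quad r=\min(n,d),\quad \Sigma=(\Sigma_1+\Sigma_2)/2,\quad
\Delta=(\Sigma_1-\Sigma_2)/2 .
$$
A test is {\it invariant}, or coordinate-free, if it is unchanged by a common
orthogonal transformation and by separate translations of the two samples.
Equivalently, it depends only on $G=X^TX$, where $X=[X_1,X_2]$.
This covers $F_3$, the likelihood ratio test, and all tests based on traces,
sample eigenvalues and angles between sample eigenvectors.
Randomization is allowed.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and
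$\ip{v,v'}=\tr(v^Tv')$. For an $N\times N$ matrix $M$, let
$$
\tau(M)=\frac{\tr(M)}N,\qquad |M|_{\dg}=\Big(\sum_aM_{aa}^2\Big)^{1/2},\qquad
|M|_4=\Big(\sum_{a,c}M_{ac}^4\Big)^{1/4}.
$$
The symbols $C$ and $c$ denote positive absolute constants, and $x\lesssim y$
means $x\le Cy$. All $O_p$ bounds are uniform in the dimension, the sample sizes
and the covariance matrices.

In Section 2, we state the optimal sample size.
In Section 3, we introduce an index of the difference between $\Sigma_1$ and
$\Sigma_2$ and estimate it.
In Section 4, we show that the index controls every invariant test, and we give
the test procedure.
Section 5 discusses the scope of the results. All proofs are in the Appendix.

\section{Sample size of a universal test}
In this section, we give matching upper and lower bounds.

\subsection{A test that competes with all invariant tests}
Let $a_n=a_n(\Sigma_1,\Sigma_2)$ be the total variation distance between the
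laws of $G$ under $(\Sigma_1,\Sigma_2)$ and under $(\Sigma,\Sigma)$.
It is nondecreasing in $n$.
Every invariant test of level $\alpha$ has power at most $\alpha+a_n$ at
$(\Sigma_1,\Sigma_2)$, even if it is designed for this pair.

\begin{theorem}\label{upper}
For $\alpha,\beta,\varepsilon\in(0,1)$ there is a constant
$C_*=C_*(\alpha,\beta,\varepsilon)$ with the following property.
For all $n,d\ge1$ and $m\ge C_*\,n\min(n,d)^{1/2}$, there is an invariant test
with sample size $m$ whose rejection probability
\begin{itemize}
\item[(i)] equals $\alpha$ whenever $\Sigma_1=\Sigma_2$, and
\item[(ii)] is at least $1-\beta$ whenever $a_n(\Sigma_1,\Sigma_2)\ge\varepsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $d\to\infty$ with $n$ fixed. If any invariant test keeps its power
$\varepsilon$ above its level, then the test of Theorem \ref{upper} has power
$1-\beta$ with a fixed sample size.
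The test by $F_3$ has no such property.
Take $d=2p+1$, $\Sigma_1=\diag(d,I_p,O_p)$ and $\Sigma_2=\diag(d,O_p,I_p)$.
The three features compared by $F_3$ agree, so its power tends to $\alpha$ for
every fixed sample size.
Yet $n=2$ suffices for a perfect invariant test: $X_1^TX_2$ and $X_1^TX_1$ have
different ranks, an event of probability zero under $H_0$.
\end{remark}

\subsection{Optimality of the sample size}
Let $\alpha+\beta<1$. Call a pair {\it $n$-detectable} if some invariant
level-$\alpha$ test with sample size $n$ has power at least $1-\beta$ at that pair.
Let $m_*(n,d)$ be the smallest sample size at which a single level-$\alpha$
test, invariant or not, has power at least $1-\beta$ at all $n$-detectable pairs.

\begin{theorem}\label{sharp}
There are positive constants $c_*,C_*,n_0$, depending only on $\alpha$ and
$\beta$, such that
$$
c_*\,n\min(n,d)^{1/2}\le m_*(n,d)\le C_*\,n\min(n,d)^{1/2}
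$$
for all $n\ge n_0$ and $d\ge1$.
In particular, $m_*(n,d)$ has the exact order $n^{3/2}$, uniformly in $d\ge n$.
\end{theorem}

The lower bound already holds for spiked models with known eigenvectors and an
identity noise matrix.
Hence unknown eigenvectors and arbitrary noise spectra do not increase the order.

\section{An index of the difference and its estimation}
In this section, we define the quantity on which the test is based.
We work in the range of $\Sigma$, which contains all observations, so that
$\Sigma>O$.

A {\it pooled observation} is $(x_1+x_2)/\sqrt2$, where $x_i$ is an unused
observation from the $i$-th population. Its law is $N_d(0,\Sigma)$.
Fix a batch size $b$.
Let $\hat\Delta_1,\dots,\hat\Delta_4$ be independent copies of
$(W_1W_1^T-W_2W_2^T)/(2b)$, where $W_i$ consists of $b$ observations from the
$i$-th population. Every new data matrix below is made of unused observations.

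\subsection{Choice of a ridge parameter by a cross data matrix}
For $\rho\ge0$, put
$$
R=(\Sigma+\rho I)^{-1},\qquad A=\Sigma R,\qquad D=R^{1/2}\Delta R^{1/2}.
$$
Then $O<A\le I$, $-A\le D\le A$ and $\rho R=I-A$.
Let $k=k_0n$, where $k_0$ is a large absolute integer fixed in the Appendix.
Take two pooled $d\times4k$ matrices $W,W'$, and let $k\rho$ be the $(k+1)$-th
largest singular value of $W^TW'$. We consider two conditions:
\begin{description}
\item[(A-i)] $\rho=0$ and $\rank(\Sigma)\le k$;
\item[(A-ii)] $\rho>0$, $\rank(\Sigma)>k$ and $c_0k\le\tr(A^2)\le C_0k$.
\end{description}
They do not restrict the populations, because of the next lemma.

\begin{lemma}\label{ridge}
There are absolute constants $c_0,C_0>0$, not depending on $k_0$, such that
(A-i) or (A-ii) holds with probability at least $1-Ce^{-cn}$.
\end{lemma}
In both cases $\tr(A^2)\lesssim r$, whereas $\tr(A)$ can be arbitrarily large.

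\subsection{Noise-reduction estimator of the resolvent}
Let $W$ be a pooled $d\times b$ matrix and $\hat\kappa$ the smallest eigenvalue
of $W^TW$. Following the idea of the NR methodology, we subtract this noise level
from the dual matrix and define
\begin{equation}
\tilde R=\rho^{-1}\big[I-W\{W^TW+(b\rho-\hat\kappa)I_b\}^{-1}W^T\big].
\end{equation}
If $\rho=0$, let $\tilde R$ be the Moore--Penrose inverse of $WW^T/b$.
Put $\Gamma=R^{-1/2}\tilde RR^{-1/2}$.

\begin{lemma}\label{resolvent}
Assume (A-i) or (A-ii), and $b\ge Cn$. There is an event $\mathcal E$ of
probability at least $1-Ce^{-cn}$ such that
$$
E\{1_{\mathcal E}\|F^T(\Gamma-I)F'\|^2\}\lesssim
\frac rb\,\|A^{1/2}F\|^2\|A^{1/2}F'\|^2
$$
for all nonrandom matrices $F,F'$ with at most $N$ columns.
\end{lemma}

\begin{remark}
Like the NR direction vector of Ishii et al.\ (2016), $\tilde R$ is accurate in
inner products although it need not be accurate in norm.
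For related approximations of resolvents, see Knowles and Yin (2017) and
Cheng and Montanari (2024).
\end{remark}

\subsection{The index and its estimator}
For a $d\times N$ matrix $U$, let $K_0=U^TU-\tau(U^TU)I$ and $K_j=U^TA^jU$ for
$j\ge1$. Let $\ell_0$ be the absolute integer fixed in Step 5 of the proof of
Theorem \ref{tv}. If $\rho>0$, let $\cM$ be the finite family of matrices
\begin{equation}\label{family}
M=L\,U^TA^iDA^jU\,L'\qquad(0\le i,j\le\ell_0),
\end{equation}
where $L$ and $L'$ are products of at most $\ell_0$ factors from
$K_0,\dots,K_{\ell_0},K_1^{-1}$.
If $\rho=0$, let $\cM$ consist of $U^TDU$ alone.

Take a pooled $d\times N$ matrix and multiply it on the right by an orthogonal
matrix of eigenvectors of its Gram matrix, chosen uniformly among such matrices.
Call the result $X_0$.
Then $X_0^TX_0$ is diagonal, and the columns of $X_0$ are scaled sample PC directions.
We evaluate $\cM$ at $U_0=n^{-1/2}R^{1/2}X_0$ and define
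\begin{equation}
\theta=\max_{M\in\cM}\max\big\{n^{1/4}\|D\|_F,\ |\tr(D)|,\
n^{1/2}|M|_{\dg},\ n^{1/2}|M|_4\big\}.
\end{equation}
This index is random through $\rho$ and $X_0$, and it vanishes under $H_0$.

To estimate $\theta$, put
$$
Y_0=n^{-1/2}\tilde RX_0,\qquad Y_{j+1}=(I-\rho\tilde R)Y_j,
$$
with a new batch for each occurrence of $\tilde R$.
Let $Y_j'$ be an independent repetition with the same $\rho$ and $X_0$.
Define $\tilde L,\tilde L'$ by replacing $U^TA^jU$ with $n^{-1/2}X_0^TY_j$ in
$L,L'$, using a generalized inverse if necessary.
For $M$ in (\ref{family}), let
$M^{(s)}=\tilde LY_i^T\hat\Delta_sY_j'\tilde L'$, $s=1,\dots,4$. Put
\begin{align*}
T_1&=\tr(\tilde R\hat\Delta_1\tilde R\hat\Delta_2), &
T_2&=\tr(\tilde R\hat\Delta_1),\\
T_3(M)&=\sum_aM^{(1)}_{aa}M^{(2)}_{aa}, &
T_4(M)&=\sum_{a,c}M^{(1)}_{ac}M^{(2)}_{ac}M^{(3)}_{ac}M^{(4)}_{ac},
\end{align*}
with one common $\tilde R$ in $T_1$ and $T_2$.
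Here $T_1$ is a ridge-weighted analogue of the statistic of Li and Chen (2012).
With $x_+=\max(x,0)$, let
$$
\tilde\theta=\max_{M\in\cM}\max\big[(n^{1/2}T_1)_+^{1/2},\ |T_2|,\
\{nT_3(M)\}_+^{1/2},\ \{n^2T_4(M)\}_+^{1/4}\big].
$$
It uses at most $C(b+n)$ observations from each population.

\begin{proposition}\label{estimate}
For each $\gamma>0$ there is $C_\gamma$ such that, if $n\ge C_\gamma$ and
$b\ge C_\gamma nr^{1/2}$, then
$$
P\{|\tilde\theta-\theta|>\gamma(1+\theta)\}\le\gamma
$$
for all $d$, $\Sigma_1$ and $\Sigma_2$.
\end{proposition}

\section{Equality test of two covariance matrices}
In this section, we show that an invariant test can have power only if $\theta$
is not small, and we turn $\tilde\theta$ into a test.

\subsection{A bound for all invariant tests}
\begin{theorem}\label{tv}
There is an absolute constant $C$ with the following property.
For each $\gamma\in(0,1)$, all $n\ge n_0(\gamma)$, all $d,\Sigma_1,\Sigma_2$ and
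every nonrandom $\rho$ satisfying (A-i) or (A-ii),
$$
a_n(\Sigma_1,\Sigma_2)\le P(\theta>\gamma)+C\gamma .
$$
\end{theorem}

The theorem allows $\|D\|_F$ to be of order $n^{-1/4}$, although the full data
distinguish the two hypotheses as soon as $\|D\|_F\gg n^{-1/2}$.
The proof has two parts.
First, we show that the alternative has nearly the same effect on $G$ as an
exponential tilt of the eigenvectors of $G$.
This uses Gaussian integration by parts in the manner of the Malliavin calculus
(Nualart, 2006).
Second, $G$ does not determine the signs of its eigenvectors.
We average over the signs and compute a second moment, as is done with random-sign
priors in Ingster and Suslina (2003).
Only the two norms $|\cdot|_{\dg}$ and $|\cdot|_4$ survive.

The second part needs an expansion of a spherical integral.
See Guionnet and Ma\"\i da (2005) for expansions at small rank.
We need a version with no restriction on the rank. Let $J=\diag(I_n,-I_n)$.

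\begin{lemma}\label{spherical}
Let $N\ge4$, let $O$ be a Haar orthogonal matrix, and put
$\Lambda(M)=\log E\exp\{\tr(MOJO^T)\}$ and $c_N=N/\{(N-1)(N+2)\}$.
For every symmetric $M$ with $\tr(M)=0$,
$$
\big|\Lambda(M)-c_N\|M\|_F^2\big|\lesssim N^{-5/2}\|M\|_F^3+N^{-3}\|M\|_F^4 .
$$
\end{lemma}

\subsection{Test procedure}\label{procedure}
Fix an integer $q$ and put $h=\lceil1/\alpha\rceil$.
Let $\Theta_0$ be the maximum of $q$ independent copies of $\tilde\theta$.
From further disjoint parts of the data, compute $\Theta_1,\dots,\Theta_h$ in
the same way, but with pooled observations in the roles of both populations.
Let $j_0$ be the rank of $\Theta_0$ from the top, with ties broken at random,
and let $u$ be uniform on $(0,1)$. We use the rule
\begin{equation}\label{rule}
\mbox{rejecting }H_0\Longleftrightarrow (j_0-1+u)/(h+1)\le\alpha .
\end{equation}
This is the usual Monte Carlo calibration.
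Under $H_0$ the variables $\Theta_0,\dots,\Theta_h$ are i.i.d., so the size is
exactly $\alpha$. The test depends on the data only through inner products.
Theorem \ref{upper} holds for (\ref{rule}) with $q$ depending only on
$\beta,\varepsilon$ and with $b$ proportional to $m$.

\section{Discussions}
Three separate requirements lead to the same order $n^{3/2}$ when $d\ge n$.
The statistic $T_1$ has a standard error of order $n/b$ and must detect
$\|D\|_F^2$ of order $n^{-1/2}$.
The statistics $T_3$ and $T_4$ have standard errors of orders $n^{1/2}/b$ and
$n/b^2$, and must detect signals of orders $n^{-1}$ and $n^{-2}$.
Finally, estimating $R$ changes $M$ by $(n/b)^{1/2}\|D\|_F$, which must be small
compared with $n^{-1/2}$.

We have assumed Gaussian populations, which is stronger than the distributional
assumption of Ishii et al.\ (2016).
Competing tests with unequal sample sizes are covered by taking $n$ to be the
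larger one, but optimality is proved only for equal sizes.
Tests tied to the given coordinates, such as those of Cai et al.\ (2013) and
Shu and Zhu (2026), are not among the competitors.
The test (\ref{rule}) can be computed in time linear in $d$ and polynomial in $m$.
However, it splits the data many times and its constants are large.
It serves to determine the optimal order, and we make no claim about its
numerical performance at small sample sizes.

\appendix
\section{}
Throughout, $Z$ denotes a matrix of independent $N(0,1)$ variables.
We use Gaussian concentration for Lipschitz functions and three standard facts.
In the first two, $Z$ has $q$ columns and $F$ is a nonrandom square matrix.
\begin{description}
\item[(G1)] For $x\ge q$, with probability at least $1-2e^{-x}$,
$$\|Z^TFZ-\tr(F)I_q\|\lesssim x^{1/2}\|F\|_F+x\|F\|.$$
This is the Hanson--Wright inequality (Rudelson and Vershynin, 2013) with a net
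argument.
\item[(G2)] With probability at least $1-Ce^{-cq}$,
$$\|FZ\|_F\lesssim q^{1/2}\|F\|_F,\qquad \|Z^TFZ-\tr(F)I_q\|_F\lesssim q\|F\|_F .$$
Both bounds hold in mean square, and concentration gives the probability.
For the second, note that the function is $Cq^{1/2}\|F\|_F$-Lipschitz on the set
where the first bound holds for $F$ and $F^T$.
\item[(G3)] If $S$ is the sample second-moment matrix of $b$ independent
$N(0,V)$ vectors, $\|V\|\lesssim1$ and $x\ge\max\{1,\tr(V)\}$, then
$\|S-V\|\lesssim(x/b)^{1/2}+x/b$ with probability at least $1-e^{-x}$
(Koltchinskii and Lounici, 2017).
\end{description}
Suppose that (A-ii) holds and that $n^{1/2}U$ has $N$ independent centered
Gaussian columns, with covariance $A+tD$ in the first half and $A-tD$ in the
second, where $0\le t\le 1$ and $t\|D\|_F\le1$.
By (G1), applied to the four blocks,
$\|U^TAU-xI\|\le C(x^{1/2}+1)$ for $x=\tr(A^2)/n\ge c_0k_0$, with probability at
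least $1-Ce^{-cn}$. Here $C$ does not depend on $k_0$.
We fix $k_0$ so large that this implies
\begin{equation}\label{Hlower}
U^TAU\ge2I .
\end{equation}

\noindent{\it Proof of Theorem \ref{upper}.} \
Since $a_n$ is nondecreasing, we may assume that $n$ exceeds any given constant
depending on $\alpha,\beta,\varepsilon$.
Choose $\gamma$ so that $C\gamma\le\varepsilon/4$ in Theorem \ref{tv}.
Suppose $a_n\ge\varepsilon$.
Applying that theorem conditionally on $\rho$ and using Lemma \ref{ridge}, we get
$P(\theta>\gamma)\ge\varepsilon/2$.
Choose $q$ with $(1-\varepsilon/4)^q\le\beta/2$, and apply Proposition
\ref{estimate} with $\gamma'=\min\{\gamma/4,\varepsilon/4,\beta/(2qh)\}$.
Then $P(\tilde\theta>\gamma/2)\ge\varepsilon/4$, so that
$P(\Theta_0>\gamma/2)\ge1-\beta/2$.
For the pooled copies we have $\theta=0$, so that
$P(\max_{j\ge1}\Theta_j>\gamma/2)\le qh\gamma'\le\beta/2$.
Thus $j_0=1$ with probability at least $1-\beta$, and then (\ref{rule}) rejects.
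The test uses at most $Cqhb$ observations, with
$b=\lceil C_{\gamma'}nr^{1/2}\rceil$.
Its size was found in Section \ref{procedure}.
\hfill$\Box$
\\[5mm]
{\it Proof of Theorem \ref{sharp}.} \
The upper bound is Theorem \ref{upper} with $\varepsilon=1-\alpha-\beta$.
For the lower bound, put $h=\lceil\log_2(1/\alpha)\rceil$,
$n'=\lfloor n/h\rfloor$, $p=\min(d,\lfloor n'/2\rfloor)$ and
$u=C_1(np)^{-1/2}$, where $C_1=C_1(\alpha,\beta)$ is large.
Take $n_0$ so large that $u\le1/2$. For $s\in\{-1,1\}^p$, let
\begin{align*}
\Sigma_1&=\diag(\lambda^p,\dots,\lambda,1,\dots,1),\\
\Sigma_2^s&=\diag\{\lambda^p(1+us_1),\dots,\lambda(1+us_p),1,\dots,1\}.
\end{align*}

We show that all these pairs are $n$-detectable when $\lambda$ is large.
Take $h$ disjoint blocks of size $n'$ from each sample.
In a block, let $\ell_{ij}$ be the $j$-th largest eigenvalue of the Gram matrix
of the $i$-th sample.
Put $T=\sum_{j\le p}s_j\log(\ell_{2j}/\ell_{1j})$, with $T=0$ if one of these
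eigenvalues vanishes. Reject if $T>0$ in all blocks.
Under every null distribution $T$ is symmetric, so the level is at most
$2^{-h}\le\alpha$.
Now let $\lambda\to\infty$ under $(\Sigma_1,\Sigma_2^s)$.
The product of the $j$ largest eigenvalues of a scatter matrix is then
asymptotic to its leading $j\times j$ minor.
By Bartlett's decomposition, the $\ell_{ij}$, divided by the corresponding
population variances, converge jointly to independent $\chi^2_{n'-j+1}$ variables.
The limit of $T$ has mean at least $pu/2$ and variance at most $Cp/n'$.
By Chebyshev's inequality, $P(T\le0)\le\beta/h$ for all $s$ when $C_1$, and then
$\lambda$, is large enough.

With sample size $m$, the uniform mixture of these alternatives has, relative to
$(\Sigma_1,\Sigma_1)$, a likelihood ratio with second moment
$$
\Big\{\frac{(1-u^2)^{-m/2}+(1+u^2)^{-m/2}}2\Big\}^p\le\exp(Cpm^2u^4)
\qquad\mbox{if }mu^2\le1 .
$$
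If $m\le c_1np^{1/2}$ with $c_1$ small, this is at most $\exp(Cc_1^2C_1^4)$.
Then the average power of every level-$\alpha$ test is less than $1-\beta$.
Since $p\ge cr/h$, the lower bound follows.
\hfill$\Box$
\\[5mm]
{\it Proof of Lemma \ref{ridge}.} \
If $\rank(\Sigma)\le k$, then $\rho=0$. Otherwise $\rho>0$ almost surely.
Write $W^TW'=Z^T\Sigma Z'$ and $A_x=\Sigma(\Sigma+xI)^{-1}$.
Note that $A_x/u\le A_{ux}\le A_x$ for $u\ge1$.
The following bounds hold with probability at least $1-Ce^{-ck}$.

Choose $x$ with $\tr(A_x^2)=k/4$. At most $k$ eigenvalues of $\Sigma$ exceed $x$.
The remaining part $\Sigma_\flat$ satisfies $\|\Sigma_\flat\|\le x$ and
$\|\Sigma_\flat\|_F^2\le kx^2$.
By (G1), $k\rho\le\|Z^T\Sigma_\flat Z'\|\lesssim kx$. Hence $\tr(A^2)\ge c_0k$.

Let $C_1$ be a large absolute constant.
The upper bound is trivial if $\rank(\Sigma)\le C_1k$.
Otherwise choose $x$ with $\tr(A_x^2)=C_1k$. By (G1),
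$H=Z'^T\Sigma^2Z'\ge x^2Z'^TA_x^2Z'\ge x^2kI$.
Given $Z'$, the matrix $Z^T\Sigma Z'$ has the law of $Z''H^{1/2}$, where $Z''$ is
a standard Gaussian $4k\times4k$ matrix.
The $(k+1)$-th singular value of $Z''$ is at least the smallest singular value of
a $4k\times2k$ submatrix, which is at least $ck^{1/2}$.
Thus $\rho\ge cx$ and $\tr(A^2)\le C_0k$.
\hfill$\Box$
\\[5mm]
{\it Proof of Lemma \ref{resolvent}.} \
Put $\delta=(r/b)^{1/2}$.
Under (A-i), $A=I$ and $\Gamma=(ZZ^T/b)^{-1}$ in dimension at most $k_0r$.
The result follows from (G3) with $\mathcal E=\{ZZ^T/b\ge I/2\}$.

Assume (A-ii), so that $r=n$.
Use the subscript $\sharp$ for the eigenspaces of $A$ with eigenvalues above
$C_1\delta$, and $\flat$ for the others.
For a large absolute $C_1$, the $\sharp$-space has dimension less than $b$. Also,
$$
\tr(A_\sharp)\lesssim b\delta,\qquad\|\Sigma_\flat\|\lesssim\rho\delta,\qquad
\|\Sigma_\flat\|_F\lesssim\rho\delta b^{1/2}.
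$$
Let $V=b^{-1/2}R^{1/2}W$, and let $\mathcal E$ be the event
$$
\|W_\flat^TW_\flat-\tr(\Sigma_\flat)I\|\le Cb\rho\delta,\qquad
\|V_\sharp V_\sharp^T-A_\sharp\|\le1/4 .
$$
It has the required probability by (G1) and (G3).
Since $W_\sharp^TW_\sharp$ is singular, we have
$|\hat\kappa-\tr(\Sigma_\flat)|\lesssim b\rho\delta$ on $\mathcal E$. Therefore
\begin{align*}
\Xi&=\{I+(W_\flat^TW_\flat-\hat\kappa I)/(b\rho)\}^{-1}=I+O(\delta),\\
\Psi&=I-A_\sharp+V_\sharp\Xi V_\sharp^T\ge I/2 .
\end{align*}

By normalizing and concatenating $F$ and $F'$, it suffices to treat $F=F'$ with
at most $2N$ columns and $\|A^{1/2}F\|\le1$.
Let $\bar F$ have the blocks $F_\sharp$ and $(I-A_\flat)^{-1}F_\flat$.
Put $y=V^T\bar F$, $y_\flat=V_\flat^T\bar F_\flat$ and
$e=V_\sharp\Xi y-A_\sharp F_\sharp$.
Woodbury's formula for $(W_\sharp^TW_\sharp+b\rho\,\Xi^{-1})^{-1}$ gives
$$
F^T\Gamma F=(F_\sharp-V_\sharp\Xi y_\flat)^T\Psi^{-1}(F_\sharp-V_\sharp\Xi y_\flat)
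+F_\flat^T\bar F_\flat-y_\flat^T\Xi y_\flat .
$$
Since $F_\sharp-V_\sharp\Xi y_\flat=\Psi F_\sharp-e$, this becomes
$$
F^T(\Gamma-I)F=F^TA\bar F-y^T\Xi y+e^T\Psi^{-1}e .
$$
We have $F^TA\bar F=\bar F^TA\bar F+O(\delta)$.
By (G3), $y^Ty=\bar F^TA\bar F+O(\delta)$ in every fixed moment.
Moreover, $V_\sharp y-A_\sharp F_\sharp$ is a block of the error of a sample
second-moment matrix whose population trace is $O(b\delta)$.
By (G3) again, $1_{\mathcal E}\|e\|=O(\delta^{1/2})$ in the fourth moment.
These bounds prove the lemma.
\hfill$\Box$
\\[5mm]
{\it Proof of Proposition \ref{estimate}.} \
Put $\omega=nr^{1/2}/b$, $\delta=(r/b)^{1/2}$ and $\eta=\|D\|_F$.
Then $n/b\le\omega$, $n^{1/2}\delta^2\le\omega$ and $n^{1/4}\eta\le\theta$.
We condition on a value of $\rho$ satisfying (A-i) or (A-ii), and replace each
$\Gamma$ by $I$ outside its event $\mathcal E$.
This costs probability $Ce^{-cn}$.
It suffices to prove
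\begin{equation}\label{goal}
\tilde\theta-\theta=O_p(\omega^{1/8})(1+\theta).
\end{equation}

Call a random matrix $\Upsilon$ {\it $\sigma$-small} if
$E\|F^T\Upsilon\|^2\lesssim\sigma^2\|A^{1/2}F\|^2$ for all nonrandom $F$ with at
most $N$ columns. Then, for $F$ with any number of columns,
\begin{equation}\label{small}
\begin{split}
E\|F^T\Upsilon\|^2&\lesssim\sigma^2\big(\|A^{1/2}F\|^2+\|A^{1/2}F\|_F^2/n\big),\\
E\|F^T\Upsilon\|_F^2&\lesssim\sigma^2\|A^{1/2}F\|_F^2 .
\end{split}
\end{equation}
For the first bound, rotate the columns of $F$ so that those of $A^{1/2}F$ are
orthogonal with decreasing lengths, and sum over consecutive blocks of $N$ columns.
For the second, sum over single columns.
Let $\hat D_s=R^{1/2}\hat\Delta_sR^{1/2}$. Since $A\pm D\le2A$, we have
\begin{equation}\label{variance}
\begin{split}
\Var\{\tr(F\hat D_s)\}&\lesssim\|A^{1/2}FA^{1/2}\|_F^2/b,\\
E\|F(\hat D_s-D)F^T\|_F^2&\lesssim\|FA^{1/2}\|_F^4/b .
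\end{split}
\end{equation}

{\it The statistics $T_1$ and $T_2$.}
For a nonrandom vector $v$, $(\Gamma-I)v$ is $\delta\|A^{1/2}v\|$-small.
Apply the first bound in (\ref{small}) with $F=A^{1/2}$ or $|D|^{1/2}$, and sum
over the columns $v$ of one of these matrices.
Since $\tr(A|D|)\lesssim r^{1/2}\eta$, we obtain
\begin{gather*}
\|A^{1/2}\Gamma A^{1/2}\|_F^2=O_p(r),\qquad
\|A^{1/2}(\Gamma-I)|D|^{1/2}\|_F^2=O_p(\omega\eta),\\
\||D|^{1/2}(\Gamma-I)|D|^{1/2}\|_F^2=O_p(\omega\eta^2).
\end{gather*}
Hence $\tr(\Gamma D\Gamma D)=\eta^2\{1+O_p(\omega^{1/2})\}$ and
$\|A^{1/2}\Gamma D\Gamma A^{1/2}\|_F=O_p(\eta)$.
Lemma \ref{resolvent}, applied to each eigenvector of $D$, gives
$E|\tr\{(\Gamma-I)D\}|\lesssim\delta\tr(A|D|)$. Now (\ref{variance}) yields
$$
T_1=\eta^2+O_p(\omega^{1/2}\eta^2+\eta b^{-1/2}+\delta^2),\qquad
T_2=\tr(D)+O_p(\delta r^{1/2}\eta+\delta).
$$
These bounds give (\ref{goal}) for the first two entries of $\theta$.

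{\it The matrices in $\cM$.}
Write $U=U_0$.
By (G1) and (\ref{Hlower}), $A^{1/2}U$ and all factors of $L,L'$ have bounded
operator norms with probability $1-Ce^{-cn}$.
By taking second moments, $\|A^{1/2}DA^jU\|_F$ and $\|U^TA^iDA^jU\|_F$ are
$O_p(\eta)$. Condition on $U$, and let $\Upsilon_j=R^{-1/2}Y_j-A^jU$. Then
$$
\Upsilon_0=(\Gamma-I)U,\qquad
\Upsilon_{j+1}=A\Upsilon_j-(\Gamma-I)(I-A)(A^jU+\Upsilon_j),
$$
with a new $\Gamma$ at each step.
By Lemma \ref{resolvent}, (\ref{small}) and induction, each $\Upsilon_j$ is
$\delta$-small and $E\|A^{1/2}\Upsilon_j\|^2\lesssim\delta^2$.
Taking $F=U$ shows that $\tilde L-L$ and $\tilde L'-L'$ are $O_p(\delta)$ in
operator norm.
The second bound in (\ref{small}) and the independence of $Y_i$ and $Y_j'$ give
$\|Y_i^T\Delta Y_j'-U^TA^iDA^jU\|_F=O_p(\delta\eta)$.
Thus $\bar M=\tilde LY_i^T\Delta Y_j'\tilde L'$ satisfies
\begin{equation}\label{bias}
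n^{1/2}\|\bar M-M\|_F=O_p(n^{1/2}\delta\eta)=O_p(\omega^{1/2})\,\theta .
\end{equation}

{\it The statistics $T_3$ and $T_4$.}
Given everything except the $\hat\Delta_s$, the $M^{(s)}$ are independent with
mean $\bar M$. By (\ref{variance}), the covariance matrix of their entries has
operator norm $O_p(1/b)$.
They have $O(r)$ nonzero rows and columns, because under (A-i) $X_0$ has at most
$\rank(\Sigma)$ nonzero columns.
Expand $T_3$ and $T_4$ in the errors $M^{(s)}-\bar M$.
The operator norm of a Hadamard product is at most the product of the operator
norms, and $\|\bar M\|_F^2\lesssim r|\bar M|_4^2$. Hence
\begin{align*}
T_3&=|\bar M|_{\dg}^2+O_p\big(|\bar M|_{\dg}b^{-1/2}+r^{1/2}b^{-1}\big),\\
T_4&=|\bar M|_4^4+O_p\big(|\bar M|_4^3b^{-1/2}+|\bar M|_4^2b^{-1}
+r^{1/2}|\bar M|_4b^{-3/2}+rb^{-2}\big).
\end{align*}
With $x=n^{1/2}|\bar M|_{\dg}$ and $y=n^{1/2}|\bar M|_4$, it follows that
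$nT_3=x^2+O_p(\omega^{1/2})(1+x)$ and $n^2T_4=y^4+O_p(\omega^{1/2})(1+y^3)$.
Both norms are bounded by $\|\cdot\|_F$, so (\ref{bias}) completes the proof of
(\ref{goal}).
\hfill$\Box$
\\[5mm]
{\it Proof of Lemma \ref{spherical}.} \
We may take $O$ in $SO(N)$, with the metric induced by $\|\cdot\|_F$.
Let $Q=OJO^T$, $f=\tr(MQ)$, $g(Q)=\tr(MQMQ)$ and $x=\|M\|_F$.
Direct differentiation shows that the Laplacian of $f$ is $-Nf$ and that
$|\nabla f|^2=\|MQ-QM\|_F^2=2x^2-2g$.
Let $\psi(s)=\Lambda(sM)$, and let $E_s$ refer to the density $e^{sf-\psi(s)}$,
$0\le s\le1$. Integration by parts gives
\begin{equation}\label{ode}
\psi'(s)=(2s/N)(x^2-E_sg).
\end{equation}
Since $|g|\le x^2$ and $\psi\ge0$, the relative entropy $s\psi'(s)-\psi(s)$ is at
most $4x^2/N$.
The Ricci curvature of $SO(N)$ is $(N-2)/4$.
By Talagrand's inequality (Bakry et al., 2014, Chapter 9), the squared
Wasserstein distance to the Haar measure is at most $8/(N-2)$ times the relative
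entropy. So there is a coupling with $E\|Q_s-Q_0\|_F^2\lesssim x^2/N^2$. Now
$$
|g(Q_s)-g(Q_0)|\le2\|MQ_0M\|_F\|Q_s-Q_0\|_F+x^2\|Q_s-Q_0\|_F^2 .
$$
In an eigenbasis of $M$, each entry of $Q_0$ has second moment $O(1/N)$, so
$E\|MQ_0M\|_F^2\lesssim x^4/N$.
Thus $|E_sg-E_0g|\lesssim x^3N^{-3/2}+x^4N^{-2}$.
Integrate (\ref{ode}), noting that
$(2/N)(x^2-E_0g)=\psi''(0)=\Var(f)=2c_Nx^2$.
\hfill$\Box$
\\[5mm]
{\it Proof of Theorem \ref{tv}.} \
In this proof, put $\eta=\gamma n^{-1/4}$.
We may assume that $\gamma$ is small, $\|D\|_F\le\eta$ and $|\tr(D)|\le\gamma$,
since the assertion is trivial otherwise.
We take $n$ so large that $\eta\ge1/n$ and all $o(1)$ terms below are at most
$\gamma$.

For $0\le t\le1$, put $A_\pm=A\pm tD$.
Under $P_t$, let the $d\times N$ matrix $U$ have columns
$n^{-1/2}A_\pm^{1/2}z_a$, where $z_a$ is the $a$-th column of $Z$ and the sign is
$J_{aa}$. Put $G=nU^TR^{-1}U$.
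We must compare the laws of $G$ under $P_1$ and $P_0$.
For $d\times N$ matrices $v$, let $\cD v=DvJ$ and $\cA v=Av+t\cD v$.
With derivatives taken in $U$, the Gaussian law satisfies
\begin{equation}\label{gauss}
E_t\dv(\cA v)=nE_t\ip{U,v},\qquad
\frac{d}{dt}E_t\varphi=\frac1{2n}E_t\dv(\cD\nabla\varphi).
\end{equation}

Let $B_\pm=(I\pm tD)^{-1}$, $H_\pm=U^TB_\pm A_\pm B_\pm U$, $H_0=U^TAU$ and
$$
C_\pm=B_\pm+B_\pm(I-A)B_\pm UH_\pm^{-1}U^TB_\pm .
$$
Under (A-i) we have $A=I$. We then put $C_\pm=B_\pm$ and omit all references to
$H_0$ and $H_\pm$. Define
$$
\cC v=\sum_\pm C_\pm v\,\frac{I\pm J}2,\qquad\cS=\cA\cC,\qquad
\cI(v)=n\ip{U,\cC v}-\dv(\cS v).
$$
The identities $I-A_\pm B_\pm=(I-A)B_\pm$ and
$A_\pm B_\pm(I-A)=(I-A)B_\pm A_\pm$ give
$$
I-A_\pm C_\pm=(I-A)(I-B_\pm A_\pm B_\pm UH_\pm^{-1}U^T)B_\pm .
$$
Since $R^{-1}(I-A)=\rho I$, we get $U^TR^{-1}(v-\cS v)=0$.
So the derivative of $G$ in the direction $v-\cS v$ vanishes.
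If $\cS^*$ denotes the adjoint, every smooth function $f$ of $G$ therefore
satisfies $\cS^*\nabla f=\nabla f$.
By (\ref{gauss}), $E_t\cI(v)=0$. Consequently,
\begin{equation}\label{ibp}
\cI(\varphi v)=\varphi\,\cI(v)-\ip{\nabla\varphi,\cS v},\qquad
E_t\ip{\nabla f,v}=E_t\{f\,\cI(v)\}.
\end{equation}
We take such expectations only when $v$ and its derivatives have polynomial
growth and $v$ vanishes outside $\{H_\pm\ge I/4\}$.

\medskip\noindent{\it Step 1: a class of expressions.}
The matrix $U^TU$ has size $\tr(A)/n$, which is not bounded in $d$.
The following bookkeeping shows that it always appears centered.

A {\it string} $F$ is a product of matrices from $A,D,B_+,B_-$, possibly empty.
Its {\it order} is the number of factors $D$, and its {\it weight} is the number
of factors $A$ or $D$.
The {\it letters} are $J,H_0^{-1},H_\pm^{-1}$, which have order $0$, and
\begin{align*}
\ip F&=U^TFU-n^{-1}\tr(AF)I_N&&\mbox{for any string }F,\\
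[F]&=n^{-1}\tr(F)I_N&&\mbox{for $F$ of order $\ge1$ or weight $\ge2$},
\end{align*}
which have the order of $F$.
If $F$ has positive weight, then $U^TFU=\ip F+[AF]$ is a sum of letters.
A {\it word} $W$ is a product of letters and of scalars $\tau(W')$, where $W'$ is
a product of letters. Orders add under products.
A {\it form} of order $j$ is a linear combination of terms $n\tr(W)$ of order at
least $j$.
A {\it field} of order $j$ is a linear combination of terms $FUW$ of order at
least $j$. It is {\it short} if each of these strings $F$ has positive weight.
All lengths, numbers of terms and coefficients are bounded by absolute constants.
We have four rules, none of which lowers the total order.
\begin{itemize}
\item[(a)] The gradient of a form is $n$ times a field.
\item[(b)] $\cA$ and $\cD$ map fields to short fields, and $\cD$ raises the order
by one. $\cC$ and $\cC^*$ map short fields to fields.
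If one of two fields $v,v'$ is short, $n\ip{v,v'}$ is a form.
\item[(c)] If $F$ has positive weight, $\dv(FUW)-\tr(F)\tr(W)$ is a form.
In particular, $\dv(\cD v)$ is a form for every field $v$.
\item[(d)] If $v$ is a short field, $\cI(v)$ is a form.
\end{itemize}
Rules (a) and (b) follow from the definitions and $d(H^{-1})=-H^{-1}(dH)H^{-1}$.
In (c), differentiating the displayed $U$ gives $\tr(F)\tr(W)$.
Differentiating $W$ in a direction $h$ gives linear maps of $h$ of the three types
$$
FUW_1U^TF'hW_2,\qquad FUW_1h^TF'UW_2,\qquad N^{-1}FUW_1\ip{F'UW_2,h}.
$$
Their traces are $\tr(W_1U^TF'FU)\tr(W_2)$, $\ip{FUW_1,F'UW_2}$ and $N^{-1}$ times
the latter. All three are forms.
For (d), let $v'=FUW$ be a term of the field $\cC v$. By (c), up to a form,
$$
n\ip{U,v'}-\dv(\cA v')=n\tr(U^TFUW)-\tr(AF)\tr(W)=n\tr(\ip FW).
$$

\medskip\noindent{\it Step 2: the derivative in $t$.}
Define $v_1$ by requiring
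$$
n\ip{v_1,z}=\cI(\cD z)+\dv(\cD\cS^*z)
$$
for all constant $d\times N$ matrices $z$.
The calculations in (c) and (d) apply with one factor $U$ replaced by $z$.
Every resulting term contains $D$, and $z$ is always multiplied on the left by
$D$ or $A_\pm$. Hence $v_1$ is a short field of order $1$.

Let $f$ be a smooth function of $G$, and substitute $\nabla f$ for $z$.
The additional terms on the right are $-\tr(\cS\cD\nabla^2f)$ and
$\tr(\cD\cS^*\nabla^2f)$, which cancel. Since $\cS^*\nabla f=\nabla f$,
$$
\dv(\cD\nabla f)=n\ip{v_1,\nabla f}-\cI(\cD\nabla f).
$$
For a smooth weight $w$, (\ref{ibp}) gives
$E_t\{w\,\cI(\cD\nabla f)\}=E_t\ip{\nabla w,\cS\cD\nabla f}$.
Expanding $\dv\{\cD\nabla(fw)\}$ in (\ref{gauss}) and using (\ref{ibp}) once
more, we obtain
\begin{equation}\label{generator}
\begin{split}
\frac d{dt}E_t(fw)&=E_t(f\,\cL_tw),\\
2n\,\cL_tw&=\cI(nwv_1+2\cD\nabla w-\cD\cS^*\nabla w)+\dv(\cD\nabla w).
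\end{split}
\end{equation}
Let $\xi_t=\cL_t1=\cI(v_1)/2$ and $\xi=\xi_0$. These are forms of order $1$.
The difference $\xi_t-\xi$ is a form of order $2$, because each of
$$
A_\pm-A=\pm tD,\quad B_\pm-I=\mp tDB_\pm,\quad
H_\pm^{-1}-H_0^{-1}=H_0^{-1}(H_0-H_\pm)H_\pm^{-1}
$$
supplies another factor $D$.
Write $\nabla\xi=ng$ and $v_2=2\cD g-\cD\cS^*g$, a short field of order $2$.
For $0\le s\le1$,
$$
2e^{-s\xi}\cL_te^{s\xi}=\cI(v_1+sv_2)-sn\ip{g,\cS(v_1+sv_2)}
+s\dv(\cD g)+s^2n\ip{g,\cD g}.
$$
By the four rules,
\begin{equation}\label{second}
\cL_te^{(1-t)\xi}=(\xi+\zeta_t)\,e^{(1-t)\xi},\quad
\mbox{where $\zeta_t$ is a form of order $2$.}
\end{equation}

\medskip\noindent{\it Step 3: regularity of forms.}
A string of weight at least $2$ has $|\tr(F)|\lesssim n$.
A string of order $j\ge1$ has $\|F\|_F\lesssim\eta^j$ and
$|\tr(F)|\lesssim n^{1/2}\eta^j$.
The last bound follows from the Cauchy--Schwarz inequality unless the weight is
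$1$, and in that case $\tr(F)=\tr(D)+O(\eta^2)$.
Also, $E_t\ip F=t[DF]J$, and
$\|A_\pm^{1/2}FA_\pm^{1/2}\|_F\lesssim n^{1/2}$ for all four choices of signs.

Let $\Omega$ be the event that $H_0\ge2I$ and that all letters $W$ and strings
$F$, up to a fixed length covering those of Step 2, satisfy
\begin{equation}\label{good}
\begin{aligned}
\|W\|&\le C,&\|A^{1/2}FU\|&\le C&&\mbox{for order }0,\\
\|W\|_F&\le C\eta^j,&\|A^{1/2}FU\|_F&\le C\eta^j&&\mbox{for order }j\ge1 .
\end{aligned}
\end{equation}
Define $\Omega'\supset\Omega$ by $H_0\ge I$ and the same bounds with $2C$,
imposed only on letters and strings that do not involve $B_\pm$ or $H_\pm$.
Thus $\Omega'$ does not depend on $t$. On $\Omega'$, $B_\pm=I\mp tB_\pm D$ gives
$$
H_\pm\ge H_0/2-\big(\|U^TDU\|+C\|U^TD^2U\|\big)I\ge I/4 .
$$
By (G1), (G2) and (\ref{Hlower}), $P_t(\Omega^c)\le Ce^{-cn}$.

Now regard functions of $U$ as functions of $Z$.
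Let $Z,Z'\in\Omega$ and $x=\|Z'-Z\|_F$.
The increment of $\ip F$ is $U^TF(U'-U)+(U'-U)^TFU'$.
By (\ref{good}) and the resolvent identity, the increment of a letter of order
$0$ has Frobenius norm $O(xn^{-1/2})$.
For a letter of order $j\ge1$, it has nuclear norm $O(\eta^jxn^{-1/2})$.
For every $j\ge0$, the remainder after the linear term has nuclear norm
$O(\eta^jx^2/n)$.
Telescoping a product $W$ of letters gives the following bounds for $\tau(W)$,
up to constants:
\begin{center}
\begin{tabular}{c|ccc}
\hline
order of $W$ & value & increment & remainder\\
\hline
$0$ & $1$ & $xn^{-1}$ & $x^2n^{-2}$\\
$j\ge1$ & $\eta^jn^{-1/2}$ & $\eta^jxn^{-3/2}$ & $\eta^jx^2n^{-2}$\\
\hline
\end{tabular}
\end{center}
Each term of a form is a bounded multiple of $n^2\prod_i\tau(W_i)$. Hence
\begin{equation}\label{lip}
\mbox{a form of order $j\ge1$ is $Cn^{1/2}\eta^j$-Lipschitz on $\Omega$,}
\end{equation}
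and
\begin{equation}\label{taylor}
|\xi(Z')-\xi(Z)-\ip{\nabla_Z\xi(Z),Z'-Z}|\le C\eta\|Z'-Z\|_F^2 .
\end{equation}
No convexity of $\Omega$ is used.
For forms not involving $B_\pm$ or $H_\pm$, such as $\xi$, the same bounds hold
on $\Omega'$.

The conditions defining $\Omega'$ depend on finitely many matrices $\ip F$ with
$F$ a string in $A$ and $D$, that is, on $O(n^2)$ real coordinates.
By radial mollification of an indicator in these coordinates, we obtain a smooth
function $\chi$ with values in $[0,1]$ and the following properties.
It does not depend on $t$, equals $1$ near $\Omega$, vanishes outside $\Omega'$,
and is invariant under $U\mapsto UO$ for orthogonal $O$.
Its first two derivatives in these coordinates are at most $n^C$.

\medskip\noindent{\it Step 4: replacing the alternative by a tilt.}
Put $w_t=\chi e^{(1-t)\xi}$, and let $\tilde P_t$ be the probability measure
proportional to $w_tP_t$.
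Let $f$ be a smooth function of $G$ with bounded derivatives and $0\le f\le1$.
By (\ref{generator}), for $t<1$ and any constant $c_t$,
\begin{equation}\label{path}
\frac d{dt}\tilde E_tf=
\frac{E_t\{(f-\tilde E_tf)(\cL_tw_t-\xi w_t-c_tw_t)\}}{E_tw_t}.
\end{equation}
We will choose $|c_t|\le n^C$.

Consider first the contribution of $\Omega^c$.
Let $\xi^e$ be an extension of $\xi$ from $\Omega'$ with Lipschitz constant
$\lambda=Cn^{1/4}$, and let $\mu=E_t\xi^e$. Gaussian concentration gives
$$
E_te^{4(1-t)(\xi^e-\mu)}\le e^{C\sqrt n},\qquad
E_t(w_t1_\Omega)\ge e^{(1-t)\mu-C\sqrt n}.
$$
Rules (a)--(d) remain valid if matrix units are admitted as letters, so they
apply to the coordinates on which $\chi$ depends.
By the chain rule, the last factor in the numerator of (\ref{path}) is bounded by
$n^Ce^{(1-t)\xi}1_{\Omega'}$ times a fixed polynomial in the norms $\|\ip F\|$.
These norms have bounded moments by (G1).
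By H\"older's inequality, $\Omega^c$ contributes at most
$n^Ce^{C\sqrt n-cn}=o(1)$.

On $\Omega$, that factor equals $(\zeta_t-c_t)w_t$ by (\ref{second}). Define
$$
\bar\xi(Z)=\inf_{Z'\in\Omega}\big\{\xi(Z')+\ip{\nabla_Z\xi(Z'),Z-Z'}
+C\eta\|Z-Z'\|_F^2\big\}.
$$
By (\ref{taylor}), $\bar\xi=\xi$ on $\Omega$.
The function $\bar\xi-C\eta\|Z\|_F^2$ is concave.
Hence the probability measure $\bar P\propto e^{(1-t)\bar\xi}P_t$ has a density
of the form $\exp(-\|Z\|_F^2/4-\mbox{convex function})$.
Under such a measure an $l$-Lipschitz function has variance at most $2l^2$
(Bakry et al., 2014, Chapter 4).
Let $x$ be the distance from $Z$ to $\Omega$, which is $1$-Lipschitz with median
zero. Since $\bar\xi\le\xi^e+2\lambda x+C\eta x^2$, we have
$E_te^{2(1-t)(\bar\xi-\mu)}\le e^{C\sqrt n}$.
Therefore $\bar P(\Omega^c)=o(1)$, and $d\tilde P_t/d\bar P\le2$ on $\Omega$.

By (\ref{lip}), $\zeta_t$ has an extension from $\Omega$ that is bounded by $n^C$
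and has Lipschitz constant $Cn^{1/2}\eta^2=C\gamma^2$.
Let $c_t$ be its mean under $\bar P$.
Then $\tilde E_t(|\zeta_t-c_t|1_\Omega)\lesssim\gamma^2$.
So (\ref{path}) is $O(\gamma^2)+o(1)$, uniformly in $t$ and $f$.
Also, $\tilde P_1$ is within $o(1)$ of $P_1$ in total variation.
Thus the laws of $G$ under $P_1$ and $\tilde P_0$ are within $C\gamma^2+o(1)$.

\medskip\noindent{\it Step 5: averaging over signs.}
At $t=0$, the operators $\cA$ and $\cC$ contain neither $D$ nor $J$.
So each term of $\xi$ contains exactly one $D$ and one $J$, and
$$
\xi=n\tr\{JM_*(U)\},\qquad M_*(UO)=O^TM_*(U)O,
$$
where $M_*$ is a combination of words of order $1$ without $J$.
Under (A-i), $M_*=U^TDU/2$.
Under (A-ii), substitute $\ip I=K_0+\tau(\ip I)I$ and $\ip F=U^TFU-[AF]$ for the
other strings.
On $\Omega'$, $M_*$ is then a combination, with bounded coefficients, of
\begin{itemize}
\item matrices $M$ of the type (\ref{family}), and
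\item matrices of bounded operator norm, multiplied by $\tau(M)$ for such an $M$
or by $n^{-1}\tr(A^jD)$.
\end{itemize}
We fix $\ell_0$ to cover all lengths and exponents in this one algebraic expression.

Under $P_0$, we may write $U=U_0O$, where $U_0$ is as in Section 3.3 and $O$ is
an independent Haar matrix.
Let $M_0$ be the traceless symmetric part of $nM_*(U_0)$.
Then $\xi=\tr(M_0OJO^T)$, and $\|M_0\|_F\lesssim n\eta=\gamma n^{3/4}$ on $\Omega'$.
For matrices of this size, the error in Lemma \ref{spherical} is $O(\gamma^3)$.

The law of $U_0$ under $\tilde P_0$ has density proportional to
$\chi e^{\Lambda(M_0)}$ with respect to its law under $P_0$.
The function $c_N\|M_0\|_F^2$ is a form of order $2$ in $U$, so it is
$C\gamma^2$-Lipschitz on $\Omega'$.
By Lemma \ref{spherical} and Gaussian concentration, the two laws of $U_0$ are
within $C\gamma^2+o(1)$ in total variation.

Let $\mathcal G$ be the event that $U_0\in\Omega'$, $\theta\le\gamma$, and
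$$
|\tr(U_0^TA^jDU_0)-2\tr(A^{j+1}D)|\le\gamma\qquad(0\le j\le\ell_0).
$$
These last differences are centered with variance $O(\eta^2/n)$.
Thus $P_0(\mathcal G^c)\le P(\theta>\gamma)+o(1)$.
On $\mathcal G$, we have $|\tr(M)|\le N^{1/2}|M|_{\dg}\lesssim\gamma$ for
$M\in\cM$. So all the scalars in the second item above are $O(\gamma/n)$.
A matrix of bounded operator norm has Frobenius norm $O(n^{1/2})$. It follows that
\begin{equation}\label{M0}
|M_0|_{\dg}+|M_0|_4\lesssim\gamma n^{1/2}\qquad\mbox{on }\mathcal G .
\end{equation}

Fix $U_0$ in $\mathcal G$. Then $G=O^TG_0O$ with $G_0$ diagonal.
Let $S=\diag(s_1,\dots,s_N)$ have independent uniform signs.
Replacing $O$ by $SO$ does not change $G$.
To find the conditional law of $G$ under $\tilde P_0$, we may therefore give $O$
the density
$$
p(O)=E_S\exp\{\tr(SM_0S\,OJO^T)-\Lambda(M_0)\}.
$$
By Lemma \ref{spherical}, its second moment under the Haar measure is
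$$
E_S\,e^{\Lambda(M_0+SM_0S)-2\Lambda(M_0)}
=e^{O(\gamma^3)}E_S\exp\Big\{2c_N\sum_{a,c}(M_0)_{ac}^2s_as_c\Big\}.
$$
By (\ref{M0}), the diagonal terms in the exponent sum to $O(\gamma^2)$.
The other terms form a centered quadratic polynomial $y$ in the signs, with
$\|y\|_{L^2}\lesssim c_N|M_0|_4^2\lesssim\gamma^2$.
Bonami's inequality, $\|y\|_{L^j}\le j\|y\|_{L^2}$, gives $Ee^y=1+O(\gamma^4)$.
So the second moment of $p$ is $1+O(\gamma^2)$, and the conditional laws of $G$
under $\tilde P_0$ and $P_0$ are within $C\gamma$.
Together with Step 4, this gives $a_n\le P(\theta>\gamma)+C\gamma+o(1)$, as
required.
\hfill$\Box$

\end{document}
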